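\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\hS}{\hat\Sigma}

\title{Maximum Likelihood under Total Effect Constraints\\ in Linear Causal Models with Equal Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions for a total causal effect can account for an unknown causal graph by inverting likelihood ratio tests. For linear Gaussian models with equal error variances, this requires maximizing the likelihood of every causal ordering while a polynomial in the edge weights is held fixed. This nonconvex problem has so far been solved by local search or avoided by changing the test statistic. We ask how hard it is. If the response comes $m$ positions after the intervened variable, we show that the problem has maximum likelihood degree $(4^m-1)/3$ and can have exponentially many local maxima. Nevertheless, its profile likelihood is exactly symmetric, and every critical point whose likelihood exceeds an explicit, sharp threshold is the global maximum. Each ordering admits a fully polynomial approximation scheme, and all $d!$ orderings of $d$ variables can be treated together in $O(2^dd^3\epsilon^{-2})$ operations, with relative error $\epsilon$ in the critical value and no loss of coverage. In contrast, when the graph is known and not complete, evaluating the same test is NP-hard, and so is approximating the length of its confidence interval within a factor $2^{d^{1-\eta}}$ for any $\eta>0$.
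\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62D20, 62H22; secondary 62R01, 68Q17.

\noindent\textbf{Keywords:} causal effects, profile likelihood, linear structural equation models, maximum likelihood degree, computational complexity.

\section{Introduction}

Predicting the outcome of an intervention from observational data requires both a causal structure and estimates of the dependencies within it. For linear Gaussian models with equal error variances, the structure is identifiable \cite{PB14,CDW19}, so both can be obtained from one sample. A confidence statement about a causal effect must then allow for errors in either step.

Strieder and Drton \cite{SD23} obtain such statements by inverting likelihood ratio tests, extending a bivariate construction from \cite{SFHD21}. Their coverage guarantee concerns the global maximum of the likelihood among all models with a prescribed total effect. Their algorithm searches for this maximum with a quasi-Newton method, separately for each plausible ordering and each effect size on a grid. The difference matters because a search that ends at an inferior local maximum overstates the test statistic and may remove values from the confidence region.

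Later work has gone around this optimization problem. Noting the lack of a closed form, Strieder and Drton \cite{SD24} replace the likelihood by the dual likelihood, for which the constraint is linear. Other approaches test orderings or graphs without constraining the effect \cite{WKD,EB26}, or combine such tests with regression intervals \cite{Zhao26}. We are not aware of results on the critical points or the complexity of the original problem. Such questions have been answered for other Gaussian models. Drton and Richardson \cite{DR04} show that bivariate seemingly unrelated regressions lead to a quintic equation and a multimodal likelihood, and Buot et al.\ \cite{BHR07} count the critical points in the Behrens--Fisher problem. Zwiernik et al.\ \cite{ZUR17} identify a region in which local search is reliable for linear covariance models.

In this article, we determine how difficult it is to maximize the likelihood under a total effect constraint. For a fixed ordering, the number of complex critical points runs through the sequence $1,5,21,85,\dots$ as the number of possible mediators grows. With $12$ variables, the largest size considered in \cite{SD23}, it reaches $1{,}398{,}101$. Yet the problem has a recursive structure that yields a sharp certificate of global optimality and an algorithm with a global guarantee for every data set. This structure comes from allowing all edges that agree with the ordering. Once some edges are known to be absent, the problem is NP-hard, even though the unconstrained estimate is still given by least squares.

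Section \ref{sec:background} recalls the model and the confidence region. In Section \ref{sec:profile} we reduce the problem to one parameter per node and derive its likelihood equations. We then count the critical points and study the local maxima (Section \ref{sec:critical}). Section \ref{sec:computation} contains the algorithm and the hardness result, and Section \ref{sec:discussion} discusses what remains open.

\section{Background}\label{sec:background}

This section fixes notation and states the optimization problem behind the likelihood ratio confidence region.

\subsection{Linear Structural Equation Models}

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $d$ nodes, with parent sets $p(k)$. Let $\R^G$ be the space of matrices $B=[\beta_{k,l}]$ with $\beta_{k,l}=0$ for $l\notin p(k)$. The model $\mathcal M(G)$ consists of the covariance matrices of the solutions of
\[
X=BX+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I),\qquad B\in\R^G,\quad\sigma^2>0 .
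\]
Complete DAGs correspond to orderings $<_G$ of $V$, and $\mathcal M$ denotes the union of their models. We fix two nodes $i\ne j$. The total causal effect of $X_i$ on $X_j$ is
\[
\mathcal C_B:=(I-B)^{-1}_{j,i},
\]
a polynomial with one monomial for each directed path from $i$ to $j$.

Throughout, the empirical covariance matrix $\hS$ of the $n$ observations is positive definite. We write $\hS_{k,l|U}:=\hS_{k,l}-\hS_{k,U}(\hS_{U,U})^{-1}\hS_{U,l}$.

\subsection{Likelihood Ratio Confidence Regions}

After maximization over $\sigma^2$, the log-likelihood equals $-\frac{nd}{2}\log Q(B)$ up to a constant, where
\[
Q(B):=\operatorname{tr}\big((I-B)\hS(I-B)^T\big).
\]
The likelihood under the hypothesis of an effect of size $\psi$ is therefore maximized by solving
\begin{equation}\label{eq:problem}
\text{minimize } Q(B)\quad\text{subject to}\quad B\in\R^G,\quad \mathcal C_B=\psi .
\end{equation}
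Let $\hat B_G$ be the unconstrained least squares estimate. We call $Q(B)-Q(\hat B_G)$ the \emph{excess} of $B$. The effects that are attainable at level $q$ form the set
\[
I_G(q):=\{\mathcal C_B: B\in\R^G,\ Q(B)\le q\}.
\]
Put $Q^*:=\min_GQ(\hat B_G)$. For a critical value $\chi>0$, define
\begin{equation}\label{eq:region}
C(\chi):=\bigcup_{G\text{ complete},\ i<_Gj}I_G(q),\qquad q=Q^*e^{\chi/(nd)} .
\end{equation}
The confidence region of \cite{SD23} is $C(\chi^2_{d,1-\alpha})$, with zero added if some complete $G$ with $j<_Gi$ satisfies $Q(\hat B_G)\le Q^*\exp(\chi^2_{d-1,1-\alpha}/(nd))$.

\section{Profile Likelihood of a Total Causal Effect}\label{sec:profile}

In this section and the next, $G$ is a complete DAG with $i<_Gj$. We label its nodes by consecutive integers in causal order, such that $i=0$ and $j=m$. The nodes $1,\dots,m-1$ are then the possible mediators. Define
\[
D_k:=\hS_{k,k|p(k)},\qquad c_k:=\frac{\hS_{j,k|p(k)}}{\sqrt{D_0D_k}},\qquad D_*:=\min_{1\le k<m}D_k,
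\]
with $D_*=\infty$ if $m=1$. Note that $c_m=\sqrt{D_m/D_0}>0$ and that $\hat\psi:=c_0$ is the unconstrained estimate of the effect. We put $\delta:=\psi-\hat\psi$.

\subsection{Reduction to One Parameter per Node}

The constraint in \eqref{eq:problem} couples $m(m+1)/2$ edge weights. Our first result replaces them by the $m$ arguments of the function
\[
F(t):=\sum_{k=1}^mc_kt_k\prod_{l=1}^{k-1}\sqrt{1+t_l^2},\qquad t\in\R^m .
\]

\begin{theorem}\label{thm:reduction}
The minimal excess in \eqref{eq:problem} equals
\begin{equation}\label{eq:reduced}
\min\Big\{\sum_{k=1}^mD_kt_k^2: F(t)=\delta\Big\},
\end{equation}
and distinct local minimizers of \eqref{eq:reduced} give distinct local minimizers of \eqref{eq:problem} with the same excess. For $R=q-Q(\hat B_G)\ge0$, we have
\[
I_G(q)=[\hat\psi-\Delta(R),\ \hat\psi+\Delta(R)],\qquad \Delta(R):=\max\Big\{F(t):\sum_{k=1}^m D_kt_k^2\le R\Big\}.
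\]
\end{theorem}

\begin{remark}
Since $F$ is odd, the profile likelihood is exactly symmetric about $\hat\psi$. Moreover, the products in $F$ lie between $1$ and $e^{R/(2D_*)}$ on the ellipsoid. The Cauchy--Schwarz inequality thus gives the explicit bounds
\[
\Big(R\sum_{k=1}^m c_k^2/D_k\Big)^{1/2}\le\Delta(R)\le e^{R/(2D_*)}\Big(R\sum_{k=1}^m c_k^2/D_k\Big)^{1/2}.
\]
\end{remark}

\begin{proof}
Let $\hS=LL^T$ be the Cholesky decomposition, so that $L_{k,k}=\sqrt{D_k}$ and $L_{j,k}=\sqrt{D_0}\,c_k$. With $D=\operatorname{diag}(D_k)$, the equation $(I-B)L=D^{1/2}(I-N)$ defines an affine bijection $B\mapsto N$ of the strictly lower triangular matrices. Since $(I-B)^{-1}=L(I-N)^{-1}D^{-1/2}$, we obtain
\begin{equation}\label{eq:N}
Q(B)=\sum_kD_k+\sum_{l<k}D_kN_{k,l}^2,\qquad \mathcal C_B=\hat\psi+\sum_{k=1}^mc_ky_k,
\end{equation}
where $y$ is column $0$ of $(I-N)^{-1}$. That is, $y_k=0$ for $k<0$, $y_0=1$, and $y_k=\sum_{l<k}N_{k,l}y_l$ for $k>0$.

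Put $s_k:=y_0^2+\dots+y_k^2$ and $t_k:=y_k/\sqrt{s_{k-1}}$. Then $s_k=\prod_{l=1}^k(1+t_l^2)$, so $(y_1,\dots,y_m)\mapsto t$ is a homeomorphism of $\R^m$ and $\mathcal C_B=\hat\psi+F(t)$. By the Cauchy--Schwarz inequality, $\sum_lN_{k,l}^2\ge t_k^2$. Hence the excess is at least $\sum_{k=1}^m D_kt_k^2$. For every $t$, equality is attained by taking $N_{k,l}=y_ky_l/s_{k-1}$ for $0\le l<k\le m$ and all other entries zero. As $t$ depends continuously on $N$, this proves the claims on \eqref{eq:reduced}. Finally, the continuous odd function $F$ maps a centered ellipsoid onto a centered interval.
\end{proof}

\subsection{Likelihood Equations}

The constraint in \eqref{eq:problem} defines a smooth hypersurface because $\partial\mathcal C_B/\partial\beta_{j,i}=1$. A \emph{critical point} is a real or complex point of this hypersurface at which $\mathrm dQ=2\lambda\,\mathrm d\mathcal C_B$ for some $\lambda$.

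\begin{lemma}\label{lem:equations}
For $\nu\in\C^m$, let $s_0=1$ and $s_k=s_{k-1}(1+\nu_k^2s_{k-1})$. The critical points correspond bijectively to the solutions $(\nu,\lambda)$ of
\begin{equation}\label{eq:critical}
\nu_k\Big(D_k-s_{k-1}\sum_{l=k+1}^mD_l\nu_l^2\Big)=\lambda c_k\quad(k=1,\dots,m),\qquad \sum_{k=1}^mc_k\nu_ks_{k-1}=\delta .
\end{equation}
Real points correspond to real solutions, and the excess is $\sum_kD_k\nu_k^2s_{k-1}$.
\end{lemma}

\begin{proof}
In the coordinates \eqref{eq:N}, the Lagrange condition reads $D_kN_{k,l}=\mu_ky_l$ for $l<k$, where $\mu=\lambda(I-N)^{-T}c$. Since $\mu_k=0$ for $k>m$ and $y_l=0$ for $l<0$, only the entries with $0\le l<k\le m$ can be nonzero. Setting $\nu_k=\mu_k/D_k$ gives $N_{k,l}=\nu_ky_l$ and thus $y_k=\nu_ks_{k-1}$. The defining equation $\mu_k=\lambda c_k+\sum_{l>k}N_{l,k}\mu_l$ and the constraint now become \eqref{eq:critical}. All steps are reversible.
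\end{proof}

The system \eqref{eq:critical} can be unwound from the response backwards, with one cubic equation per mediator. We define a \emph{chain} to be a list of complex numbers $g_k$, $h_k\ne0$ $(1\le k\le m)$ and $v_k\neq0$ $(1\le k<m)$ such that $h_m=D_mg_m/c_m^2$ and, for $k<m$,
\begin{gather}
(v_k-1)(D_kv_k-g_{k+1})^2=c_k^2h_{k+1}v_k,\label{eq:cubic}\\
g_k=D_k(v_k-1)+g_{k+1}/v_k,\qquad h_k=h_{k+1}/v_k.\label{eq:update}
\end{gather}

\begin{lemma}\label{lem:chain}
Suppose that $\delta,c_1,\dots,c_m$ are nonzero. Then the critical points with $s_{m-1}\ne0$ correspond bijectively to the chains with $g_1^2=\delta^2h_1$. The multiplier is $\lambda=g_1/\delta$, and the excess is $g_m+\sum_{k<m}D_k(v_k-1)$.
\end{lemma}

\begin{proof}
Given a solution of \eqref{eq:critical} with $s_{m-1}\neq0$, set
\begin{equation}\label{eq:dictionary}
v_k=1+\nu_k^2s_{k-1}=s_k/s_{k-1},\qquad g_k=s_{k-1}\sum_{l=k}^mD_l\nu_l^2,\qquad h_k=\lambda^2s_{k-1}.
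\end{equation}
Then \eqref{eq:update} holds, and the first $m$ equations in \eqref{eq:critical} read
\begin{equation}\label{eq:nu}
\nu_k(D_k-g_{k+1}/v_k)=\lambda c_k\quad(k<m),\qquad \nu_mD_m=\lambda c_m .
\end{equation}
Squaring them gives \eqref{eq:cubic} and $h_m=D_mg_m/c_m^2$. Multiplying them by $\nu_ks_{k-1}$ instead gives $\lambda c_k\nu_ks_{k-1}=g_k-g_{k+1}$, with $g_{m+1}:=0$. Summation yields
\begin{equation}\label{eq:telescope}
\lambda\delta=g_1=\sum_{l=1}^mD_l\nu_l^2 .
\end{equation}
So far we have not used that $\delta,c_1,\dots,c_{m-1}$ are nonzero. If $\lambda=0$, then \eqref{eq:critical} forces $\nu_m=\dots=\nu_1=0$ and $\delta=0$. Hence $\lambda\ne0$, and we have a chain with $g_1^2=\delta^2h_1$.

Conversely, such a chain determines $\lambda=g_1/\delta$. It then determines $\nu$ through \eqref{eq:nu}, whose brackets are nonzero by \eqref{eq:cubic}. Forward induction gives the formulas for $h_k$ and $v_k$ in \eqref{eq:dictionary}, and backward induction gives the formula for $g_k$. Thus the first $m$ equations in \eqref{eq:critical} hold, and the last one follows by the same summation.
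\end{proof}

\section{Critical Points of the Constrained Likelihood}\label{sec:critical}

We now use chains for two purposes: (i) over the complex numbers, to count all critical points, and (ii) over the real numbers, to recognize the global maximum.

\subsection{Maximum Likelihood Degree}

The number of complex critical points for generic data is known as the maximum likelihood degree \cite{CHKS06}. As $Q$ is quadratic, our count is also a Euclidean distance degree \cite{DHOST16}, for a metric that depends on the data.

\begin{theorem}\label{thm:degree}
For almost all $(\hS,\psi)$, the likelihood of $(B,\sigma^2)$ under the constraint $\mathcal C_B=\psi$ has exactly $(4^m-1)/3$ complex critical points.
\end{theorem}

\begin{proof}
These points are the critical points of \eqref{eq:problem} at which $\sigma^2=Q(B)/d$ is nonzero. Fix all $D_k$ with $k\ne0$. As the remaining data vary, $(c_1,\dots,c_m,\delta)$ ranges over an open subset of $\R^{m+1}$, with $D_0=D_m/c_m^2$. For $\lambda\ne0$, the system \eqref{eq:critical} expresses $(c,\delta)\in\C^{m+1}$ as a regular function of $(\nu,\lambda)\in\C^m\times(\C\setminus\{0\})$. Both spaces are irreducible of dimension $m+1$. Over a dense Zariski open set, the fibers therefore have a constant finite size and avoid any given hypersurface. This applies to $s_{m-1}Q=0$, since $s_{m-1}Q$ is a rational function of $(\nu,\lambda)$ that is positive at real points. By Lemma \ref{lem:chain}, it suffices to count the chains with $h_1/g_1^2=\delta^{-2}$ for a Zariski dense set of $(c,\delta)$. We choose $c_m,c_{m-1},\dots,c_1,\delta$ in turn, each outside a finite set that contains zero.

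Let $Y_m$ be the projective line with coordinate $g_m$. Given $Y_{k+1}$, let $Y_k\to Y_{k+1}$ be the three-sheeted branched cover defined by \eqref{eq:cubic}. It is a compact Riemann surface, possibly disconnected, on which $g_k$ and $h_k$ are meromorphic. Lemma \ref{lem:cover} below shows inductively that this cover is well defined and that $(Y_k,g_k,h_k)$ has the following properties, which are evident for $k=m$.
\begin{enumerate}
\item[(A)] There is a point $o$ at which $g$ and $h$ both have a simple zero. At every other point where $g$ is finite, $h$ is finite and nonzero.
\item[(B)] Every component contains a pole of $g$, and $h/g^2$ is finite at every pole of $g$.
\end{enumerate}
Write $\deg$ for the number of poles, counted with multiplicity. The function $g$ has $\deg g$ zeros, with at least one on each component. By (A) and (B), these are exactly the poles of $h/g^2$. Their orders are doubled except at $o$, so $\deg(h/g^2)=2\deg g-1$. The lemma also gives $\deg g_k=4\deg g_{k+1}-1$. Hence
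\[
\deg(h_k/g_k^2)=4\deg(h_{k+1}/g_{k+1}^2)+1,\qquad\deg(h_m/g_m^2)=1,
\]
and $\deg(h_1/g_1^2)=1+4+\dots+4^{m-1}$. Up to finitely many exceptions, points of $Y_1$ and chains correspond bijectively. For all but finitely many $\delta$, the equation $h_1/g_1^2=\delta^{-2}$ has only simple solutions and avoids the exceptions.
\end{proof}

It remains to analyze a single step of the recursion.

\begin{lemma}\label{lem:cover}
Let $(Y,g,h)$ satisfy (A) and (B), and let $D\ne0$. For all but finitely many $c$, the equation
\[
(v-1)(Dv-g)^2=c^2hv
\]
defines a three-sheeted branched cover of $Y$ on which $g'=D(v-1)+g/v$ and $h'=h/v$ satisfy (A) and (B), and $\deg g'=4\deg g-1$.
\end{lemma}

\begin{proof}
Pick a point on each component at which $g$ is finite and nonzero. For all but finitely many $c$, the cubic has distinct roots at these points, so there are three distinct sheets. Let $\kappa$ be the value of $h/g$ at $o$. We also require that $c\ne0$, that $D+c^2\kappa\ne0$, and that $c^2h/g^2\ne1$ at every pole of $g$. The cubic has leading coefficient $D^2$, and its roots have product $g^2/D^2$. We examine the roots near each point of $Y$, writing $\sim$ when a ratio tends to one.

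\emph{Points where $g$ is finite and nonzero.} All roots are finite and nonzero. Thus $g'$ is finite, and $h'$ is finite and nonzero.

\emph{Zeros of $g$ other than $o$.} Two roots tend to the nonzero solutions of $D^2v(v-1)=c^2h$ and behave as in the first case. By the product formula, the third root, which is simple, satisfies $v\sim-g^2/(c^2h)$. On its sheet, $g'\sim-c^2h/g$ and $h'/g'^2\to-1/c^2$. These points contribute $\deg g-1$ poles of $g'$ in total.

\emph{The point $o$.} There is a simple root with $v-1\sim c^2h/D^2$. On its sheet, $g'\sim(1+c^2\kappa/D)g$ and $h'\sim h$, which gives the distinguished point of the cover. The other two roots satisfy $v\sim zg$, where $(Dz-1)^2+c^2\kappa z=0$ and so $z\ne0$. There, $g'\to1/z-D$ and $h'\to\kappa/z\neq0$.

\emph{Poles of $g$.} Let $w$ be the value of $h/g^2$. One root tends to $v_0=1/(1-c^2w)$, and then $g'\sim g/v_0$ and $h'/g'^2\to wv_0$. The other two satisfy $Dv\sim zg$, where $(z-1)^2=c^2w$ and so $z\ne0$. For these, $g'\sim zg$ and $h'/g'^2\to0$. Thus $g'/g$ is finite and nonzero on all three sheets, and these points contribute $3\deg g$ poles of $g'$.

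Every component of the cover contains a point above a pole of $g$, which completes the verification of (A) and (B).
\end{proof}

The case $m=1$ includes the bivariate problem that is solved explicitly in \cite{SFHD21}. A single mediator already rules out a solution by radicals.

\begin{example}\label{ex:quintic}
Let $d=3$, $m=2$, and let $\hS$ be the covariance matrix of
\[
X_0=\varepsilon_0,\qquad X_1=\varepsilon_1,\qquad X_2=KX_1+\varepsilon_2
\]
with unit error variances and $K\geq1$. Then $D_k=1$ and $(c_0,c_1,c_2)=(0,K,1)$. The system \eqref{eq:critical} gives $\nu_2=\lambda$, $\nu_1=K\lambda/(1-\lambda^2)$ and
\[
\psi=\lambda+\frac{K^2\lambda}{(1-\lambda^2)^2}.
\]
Take $K=1$ and $\psi=6$. The right-hand side is negative for $\lambda<0$ and increases from $0$ to $\infty$ on $(0,1)$. On $(1,\infty)$ it is strictly convex, unbounded at both ends and below $6$ at $\lambda=2$. The resulting quintic $\lambda^5-6\lambda^4-2\lambda^3+12\lambda^2+2\lambda-6$ thus has exactly three real roots. It is irreducible by Eisenstein's criterion, so its Galois group is $S_5$. Since $\lambda=N_{2,0}$, the constrained estimate of $B$ cannot be expressed by radicals.
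\end{example}

\subsection{Local Maxima}

Additional critical points can mislead a local search even for effect sizes that belong to the confidence region.

\begin{example}
In Example \ref{ex:quintic}, take $\psi=6\sqrt K$. Eliminating $t_2$ from \eqref{eq:reduced} leaves
\[
\varphi(t_1)=t_1^2+\frac{(\psi-Kt_1)^2}{1+t_1^2}.
\]
The global minimum is at most $\varphi(\psi/K)=36/K$. However,
\[
\varphi'(-\sqrt K)=2\sqrt K\Big(\frac{5K(6+K)}{(1+K)^2}-1\Big)>0,
\]
so there is a local minimizer with $t_1<-\sqrt K$ and excess greater than $K$. Fix any sample size and level. For large $K$, the test accepts $\psi$, whereas this local maximum of the likelihood falls below the acceptance threshold.
\end{example}

The next result shows that such errors can be ruled out by inspecting the excess.

\begin{theorem}\label{thm:local}
Let $m\ge2$.
\begin{enumerate}
\item[(i)] A real critical point with excess less than $D_*$ is the unique global solution of \eqref{eq:problem}.
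\item[(ii)] For every $\epsilon>0$, there are $\hS\in\mathcal M(G)$ and $\psi$ for which \eqref{eq:problem} has at least $2^{m-1}-1$ non-global local minimizers with excess less than $(1+\epsilon)D_*$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof places all critical points with $\delta>0$ and excess below $D_*$ on one curve, along which the excess increases. For $R<D_*$, the interval $I_G(q)$ is therefore found by bisection in the single variable $g_m\in(0,R]$. Each step solves at most $m-1$ cubic equations.
\end{remark}

\begin{proof}
(i) Rescale $\hS$ so that $D_*=1$. A global solution exists and is a critical point. It thus suffices to show that, for each $\delta$, at most one real critical point has excess below $1$. For $\delta=0$ this follows from \eqref{eq:telescope}, so let $\delta\ne0$.

At a real point, $1=s_0\le s_1\le\cdots$. If the excess is below $1$, the brackets in \eqref{eq:critical} are therefore positive. In particular, $c_k=0$ forces $\nu_k=0$, and we delete such indices. The associated chain has $g_k,h_k>0$, $v_k>1$ and $D_kv_k>g_{k+1}$, so that \eqref{eq:cubic} becomes
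\[
D_kv_k-|c_k|\sqrt{h_{k+1}v_k/(v_k-1)}=g_{k+1}.
\]
The left-hand side has positive derivative in $v_k$ and maps $(1,\infty)$ onto $\R$. Hence each $\tau=g_m>0$ determines exactly one chain of this kind, and it depends smoothly on $\tau$.

Put $R_k:=g_m+\sum_{l=k}^{m-1}D_l(v_l-1)$, so that $g_k\le R_k\le R_1$, and denote derivatives in $\tau$ by dots. By Lemma \ref{lem:chain}, the part of the chain with indices at least $k$ is a critical point of the problem \eqref{eq:N} with data $(c_l,D_l)_{l\ge k}$. It has excess $R_k$, multiplier $\sqrt{h_k}$, and $g_k/\sqrt{h_k}$ in place of $\delta$. The Lagrange condition gives
\begin{equation}\label{eq:envelope}
\dot R_k=2\sqrt{h_k}\,\frac{\mathrm d}{\mathrm d\tau}\frac{g_k}{\sqrt{h_k}}=2\dot g_k-g_k\frac{\dot h_k}{h_k}.
\end{equation}
We claim that, at every $\tau$ with $R_1<1$ and for all $k$,
\begin{equation}\label{eq:invariant}
\dot R_k>0\qquad\text{and}\qquad\dot R_k-\dot g_k\le g_k\dot R_k .
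\end{equation}
This is clear for $k=m$. For the induction step, write $(g,h,R)$ for the values at $k+1$, $(g',R')$ for those at $k$, and $(D,v)=(D_k,v_k)$. Let
\[
u=v-1>0,\qquad\theta=\frac g{Dv}\in(0,1),\qquad\xi=\frac{g\dot v}{uv\dot R},\qquad E=1-\theta+2u>0 .
\]
Differentiate the logarithm of \eqref{eq:cubic} and eliminate $\dot h/h$ by \eqref{eq:envelope}. With the induction hypothesis, this yields
\[
E\xi=2\dot g/\dot R-1+\theta\ge1+\theta-2g .
\]
Since $g'=D(u+\theta)<1$, it follows that $E(1+\xi)\ge2v(1-D\theta)>2Dvu$. As $Dv>1$, the quantity $Z:=\theta(Dv-1)(1+\xi)+Dvu\xi$ satisfies
\[
EZ\ge Dvu\big(2\theta(Dv-1)+1+\theta-2g\big)=Dvu(1-\theta)>0 .
\]
Now $\dot R'=\dot R+D\dot v=\dot R(\theta+u\xi)/\theta$ and $R'-g'=R-g/v$. Therefore
\begin{align*}
\frac{\theta v}{\dot R}\,g'\dot R'&=Dv(u+\theta)(\theta+u\xi)=\theta\big(g+u(1+\xi)\big)+uZ>0,\\
\frac{\theta v}{\dot R}\,(\dot R'-\dot g')&=\theta\big(v-\dot g/\dot R+u\xi\big)\le\theta\big(g+u(1+\xi)\big),
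\end{align*}
which proves \eqref{eq:invariant}.

Thus $R_1$ has positive derivative wherever it is below $1$, and $\{\tau:R_1<1\}$ is an interval. On this interval, $|\delta|=g_1/\sqrt{h_1}$ is strictly increasing by \eqref{eq:envelope}. Hence $\delta$ determines $\tau$ and the critical point.

(ii) Choose $L$ such that all $D_k=1$ and $c_1=\dots=c_{m-1}=\eta\ge0$. Then $\hS\in\mathcal M(G)$ and $c_m=1$. Eliminating $t_m$ from \eqref{eq:reduced} gives an objective that is jointly continuous in $\eta$ and $t_1,\dots,t_{m-1}$. For $\eta=0$ it equals
\[
\sum_{k<m}t_k^2+\delta^2\prod_{k<m}(1+t_k^2)^{-1}.
\]
Let $\delta>1$. By the inequality of arithmetic and geometric means, the minimum is $m\delta^{2/m}-m+1$. It is attained exactly at the $2^{m-1}$ points with $1+t_k^2=\delta^{2/m}$ for all $k<m$, and it is below $1+\epsilon$ if $\delta$ is close to $1$. These minimizers are strict, so for small $\eta>0$ there is a local minimizer near each of them. If one has a negative coordinate $t_k$, changing that sign increases $F$ at the same excess. Shrinking $t$ then restores $F(t)=\delta$ at a smaller excess, so the minimizer is not global.
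\end{proof}

A single check on the data makes the certificate available for all orderings at once. Let $\gamma:=(\det\hS)^{1/d}$, and let $\Lambda_n:=nd\log(Q^*/(d\gamma))$ be the likelihood ratio statistic for $\mathcal M$ against the unrestricted Gaussian model.

\begin{corollary}\label{cor:check}
Suppose that $\chi+\Lambda_n\le n/2$, and let $q$ be as in \eqref{eq:region}. Then, for every complete $G$ with $i<_Gj$ and every $\psi$, any real critical point with $Q(B)\le q$ is the unique global solution of \eqref{eq:problem}. For fixed $d$ and $\chi$, the condition holds with probability tending to one, uniformly over $\mathcal M$.
\end{corollary}

\begin{proof}
The condition gives $q/\gamma-d\le d(e^{1/(2d)}-1)\le e^{1/2}-1<\log2$. Let $m\ge2$, $x=D_*/\gamma$ and $f(z)=z-1-\log z\ge0$. Since the product of all $D_k$ is $\gamma^d$, we have $Q(\hat B_G)/\gamma-d=\sum_kf(D_k/\gamma)\ge f(x)$. The function $z+f(z)$ has minimum $\log 2$, so
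\[
(q-Q(\hat B_G))/\gamma<\log2-f(x)\le x,
\]
and Theorem \ref{thm:local} applies. For $m=1$ the problem is strictly convex.

Finally, $\Lambda_n$ can only increase if $Q^*$ is replaced by $Q(\hat B_G)$ for a true ordering $G$. For this ordering, the $nD_k/\sigma^2$ are independent chi-square variables with $n,\dots,n-d+1$ degrees of freedom. The upper bound thus has a parameter-free law, which converges to $\chi^2_{d-1}$.
\end{proof}

\section{Computation of Confidence Regions}\label{sec:computation}

In this section we give an algorithm that needs no condition on the data. We then show that no comparable algorithm exists for general graphs unless $\mathrm P=\mathrm{NP}$.

\subsection{A Recursion over All Orderings}

Up to the common factor $D_0^{-1/2}$, the numbers $c_k$ and $D_k$ depend only on the node and on the set of its predecessors. The nested form of $F$ can therefore be combined with dynamic programming over subsets, a standard tool in exact structure learning \cite{KS04,SM06}.

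For $k\notin U\subset V$, write $D(k|U):=\hS_{k,k|U}$. Starting from $a(\emptyset)=b(V)=0$, define
\[
a(U)=\min_{k\in U}\{a(U\setminus k)+D(k|U\setminus k)\},\qquad b(U)=\min_{k\notin U}\{D(k|U)+b(U\cup k)\}.
\]
Then $Q^*=b(\emptyset)$, and $e(k|U):=D(k|U)+b(U\cup k)-b(U)\ge0$ is the loss from placing $k$ directly after $U$. For $\rho\ge0$, let $W(U,\rho)=0$ if $j\in U$. Otherwise, let
\begin{equation}\label{eq:bellman}
W(U,\rho)=\max\bigg\{\frac{|\hS_{j,k|U}|}{\sqrt{D(k|U)}}\,t+\sqrt{1+t^2}\;W(U\cup k,\rho-x)\bigg\},
\end{equation}
where the maximum is over $k\notin U$ and $t\ge0$ with $x:=e(k|U)+D(k|U)t^2\le\rho$. Finally, for $S\subseteq V\setminus\{i\}$, put
\[
\hat\psi_S=\hS_{j,i|S}/D(i|S),\qquad Q_S=a(S)+D(i|S)+b(S\cup i).
\]
Below, an operation is an arithmetic operation, a comparison or a square root, and $q$ is regarded as given once $Q^*$ is known.

\begin{theorem}\label{thm:algorithm}
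Let $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] The region $C(\chi)$ is the union of the at most $2^{d-2}$ intervals with endpoints
\[
\hat\psi_S\pm\frac{W(S\cup i,\ q-Q_S)}{\sqrt{D(i|S)}},\qquad S\subseteq V\setminus\{i,j\},\quad Q_S\le q .
\]
\item[(ii)] A list of intervals whose union $\tilde C$ satisfies $C(\chi)\subseteq\tilde C\subseteq C((1+\epsilon)\chi)$ can be computed in $O(2^dd^3\epsilon^{-2})$ operations.
\item[(iii)] For one complete DAG, a number in $[\Delta(R),(1+\epsilon)\Delta(R)]$ can be computed in $O(d^3+m^5\epsilon^{-2})$ operations.
\end{enumerate}
\end{theorem}

\begin{remark}
Whether zero must be added is decided exactly by the minimum of $Q_S$ over the sets $S\ni j$. The computed set then contains the region of \cite{SD23} and inherits its coverage guarantee. No grid of effect sizes is needed.
\end{remark}

\begin{proof}
(i) Fix the predecessor set $S$ of $i$ and the sequence $k_1,\dots,k_m=j$ that follows $i$. Let $U_0=S\cup i$ and $U_l=U_{l-1}\cup k_l$. The orders before $i$ and after $j$ do not affect $\hat\psi_S$ or $F$, so we choose them optimally. By Theorem \ref{thm:reduction}, the smallest value of $Q$ for a given $t$ is then
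\[
a(S)+D(i|S)+\sum_{l=1}^mD(k_l|U_{l-1})(1+t_l^2)+b(U_m)=Q_S+\sum_{l=1}^mx_l,
\]
where $x_l=e(k_l|U_{l-1})+D(k_l|U_{l-1})t_l^2$. When maximizing $F$, we may replace each $c_l$ by $|c_l|$ and take $t_l\ge0$. Then $F$ is nondecreasing in every $t_l$, and unfolding \eqref{eq:bellman} gives the maximum of $\sqrt{D(i|S)}\,F(t)$ over all sequences and all $t$ with $\sum_lx_l\le\rho$.

(ii) Let $\zeta=\epsilon(q-Q^*)/d$. Evaluate \eqref{eq:bellman} with $\rho$ and $x$ restricted to multiples of $\zeta$, and replace $q-Q_S$ in (i) by $\zeta\lfloor(q-Q_S)/\zeta+d\rfloor$. Rounding all $x_l$ of an exact solution upwards respects this budget and does not decrease $F$. Hence $C(\chi)\subseteq\tilde C$. Conversely, every point of $\tilde C$ is attained with
\[
Q(B)\le q+d\zeta=Q^*\big(1+(1+\epsilon)(e^{\chi/(nd)}-1)\big)\le Q^*e^{(1+\epsilon)\chi/(nd)} .
\]
Since $Q_S\ge Q^*$, there are $O(d/\epsilon)$ values of $\rho$ for each $U$. Each requires a maximum over $O(d^2/\epsilon)$ pairs $(k,x)$. The conditional covariances and the tables $a$ and $b$ take $O(d^3)$ operations per subset.

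(iii) Fix the sequence of nodes, omit the losses $e$, and use the mesh $\zeta=\epsilon R/m^2$ and the budget $\zeta\lfloor R/\zeta+m\rfloor$. The result lies between $\Delta(R)$ and $\Delta((1+\epsilon/m)R)$. For $z\ge1$, the form of $F$ gives $\Delta(zR)\le z^{m/2}\Delta(R)$, and $(1+\epsilon/m)^{m/2}\le1+\epsilon$. After one Cholesky decomposition, there are $m$ stages of $O(m^4/\epsilon^2)$ operations.
\end{proof}

\subsection{Hardness for General Graphs}

Now let $G$ be a single known DAG that need not be complete. The set $I_G(q)$ is still an interval, being the continuous image of an ellipsoid. The following result holds even for data that fit the model perfectly.

\begin{theorem}\label{thm:hard}
Fix a rational $R>0$ and $\eta\in(0,1)$. The input is a DAG $G$ on $d$ nodes, two nodes $i,j$ and a rational matrix $\hS\in\mathcal M(G)$ with unit error variance. Let $q=Q(\hat B_G)+R$.
\begin{enumerate}
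\item[(i)] It is NP-hard to decide whether a given rational $\psi$ lies in $I_G(q)$, even if all directed paths from $i$ to $j$ have three edges.
\item[(ii)] It is NP-hard to approximate the length of $I_G(q)$ within a factor $2^{d^{1-\eta}}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The excess $R$ may be arbitrarily small, in contrast to Theorem \ref{thm:local}. If all paths have at most two edges, the effect is quadratic in $B$, and the endpoints of $I_G(q)$ are values of trust region problems, which can be solved globally \cite{MS83}.
\end{remark}

We use the theorem of Motzkin and Straus \cite{MS65}. It states that, for an undirected graph with edge set $\mathcal E$ and clique number $\omega$, the maximum of $\sum_{\{a,b\}\in\mathcal E}p_ap_b$ over probability vectors $p$ is $(1-1/\omega)/2$. Unit vectors $x,z$ satisfy $\sum_a|x_az_a|\le1$, with equality for $x=z$. Hence
\begin{equation}\label{eq:MS}
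\max_{\|x\|=\|z\|=1}\sum_{\{a,b\}\in\mathcal E}x_ax_bz_az_b=\frac{1-1/\omega}2 .
\end{equation}
This route to hardness for biquadratic forms is taken from Ling et al.\ \cite{LNQY09}. Our task is to realize such a form as a total causal effect.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We reduce from the NP-complete problem of deciding whether a graph on $r\ge3$ vertices has $\omega\ge\omega_0$, where $2\le\omega_0\le r$. Let $U=\{1,\dots,r\}$ and $T=\{(a,b,\pm):1\le a<b\le r\}$. For $v=(a,b,\pm)\in T$, let $P_v=3I_r$ if $\{a,b\}\notin\mathcal E$. Otherwise, obtain $P_v$ from $3I_r$ by replacing the block indexed by $a,b$ with $\left(\begin{smallmatrix}4&\mp2\\\mp2&4\end{smallmatrix}\right)$. Then
\[
x^TP_v^{-1}x=\tfrac13\big(\|x\|^2\pm x_ax_b\,1_{\{a,b\}\in\mathcal E}\big).
\]
The integer matrix $P_v-I$ is diagonally dominant. It therefore equals $\Gamma_v\Gamma_v^T$ for a matrix $\Gamma_v$ with $O(r)$ columns, each a standard basis vector or a sum or difference of two. The map
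\[
z\mapsto w,\qquad w_{(a,b,\pm)}=\frac{z_a\pm z_b}{\sqrt{2(r-1)}},
\]
is an isometry from $\R^U$ into $\R^T$. Let $\Pi$ be the orthogonal projection onto its range, which is a rational matrix.

The DAG contains all edges between consecutive layers of $i\to U\to T\to j$, with coefficients zero. We add the following source nodes.
\begin{itemize}
\item For each $v\in T$, a group of sources points to $U$ with coefficient matrix $\Gamma_v$. It also points, with coefficients zero, to every node of $T$ other than $v$.
\item A further group points to $T$ with coefficient matrix $r^2(I-\Pi)$.
\end{itemize}
Let $\hS$ be the covariance matrix of this model with unit error variance, so that $\hat B_G$ is the specified coefficient matrix. There are $O(r^3)$ nodes.

Denote the weights on the three layers of edges by $x$, $(b_v)_{v\in T}$ and $w$. The effect is $\sum_vw_vb_v^Tx$, and it does not involve the edges leaving the added sources. Minimizing $Q$ over those edges conditions the parent covariance matrix of each node on its parents among the added sources. For $v\in T$, the conditional covariance of $X_U$ is $I+\Gamma_v\Gamma_v^T=P_v$. The excess thus becomes
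\[
\|x\|^2+\sum_{v\in T}b_v^TP_vb_v+w^TPw,\qquad P=I+r^4(I-\Pi).
\]
Let $\kappa$ be the largest effect when each of these three terms equals one. Maximizing first over $(b_v)$ and then over $w$ gives
\[
\kappa^2=\max_{\|x\|=1}\lambda_{\max}\big(H_x^{1/2}P^{-1}H_x^{1/2}\big),\qquad H_x=\operatorname{diag}(x^TP_v^{-1}x)\preceq\tfrac12I .
\]
Since $\Pi\preceq P^{-1}\preceq\Pi+r^{-4}I$, we have $\kappa_0^2\le\kappa^2\le\kappa_0^2+1/(2r^4)$. Here $\kappa_0^2$ is the maximum of $w^TH_xw$ over unit vectors $x$ and unit vectors $w$ in the range of $\Pi$. By \eqref{eq:MS},
\[
\kappa_0^2=\frac13\Big(1+\frac2{r-1}\max_{\|x\|=\|z\|=1}\sum_{\{a,b\}\in\mathcal E}x_ax_bz_az_b\Big)=\frac13\Big(1+\frac{1-1/\omega}{r-1}\Big).
\]
Let $A\le1/2$ be the value of the last expression at $\omega_0$. Then $\kappa^2\ge A$ if $\omega\ge\omega_0$. Otherwise,
\[
\kappa^2\le A-\frac1{3r^3}+\frac1{2r^4}\le A\Big(1-\frac1{3r^3}\Big).
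\]

Now join $k$ copies of the construction in series, identifying the last node of each with the first node of the next. The effect is linear in each of the $3k$ blocks of weights, so it is maximized by dividing the excess equally among them. Hence $I_G(q)$ is centered at zero and has half-length $(R/(3k))^{3k/2}\kappa^k$.

For (i), take $k=1$ and a rational $\psi$ with $A(1-1/(3r^3))<(3/R)^3\psi^2\le A$. For (ii), the lengths in the two cases are separated by a factor of at least $\exp(k/(6r^3))$, while $d=O(kr^3)$. With $k=r^{\lceil6/\eta\rceil}$, the construction has polynomial size, and this factor exceeds $(2^{d^{1-\eta}})^2$ for all large $r$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have studied the optimization problem on which likelihood ratio confidence regions for total causal effects rest. For a complete DAG, its algebraic degree and its number of local maxima can both be exponential in the number of mediators. Neither is an obstacle to computing the region. Under the condition of Corollary \ref{cor:check}, each ordering requires only a bisection in one variable. For arbitrary data, Theorem \ref{thm:algorithm} gives an outer approximation of any prescribed accuracy without enumerating orderings. Our guarantees are operation counts, and we have not compared running times with the closed-form dual likelihood method \cite{SD24}, which computes a different region.

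The results also distinguish two kinds of background knowledge. Knowing that certain variables precede others only removes subsets from the recursions of Section \ref{sec:computation}. Knowing that certain edges are absent can make the problem intractable, even when it determines the graph completely. This is relevant to the suggestion in \cite{SD23} of reaching higher dimensions by fixing parts of the structure.

Several questions remain. We do not know whether, for a complete DAG and an excess above $D_*$, the dependence on the accuracy can be improved to a polynomial in $\log(1/\epsilon)$. We also do not know how many of the $(4^m-1)/3$ critical points can be real. Finally, it would be useful to characterize the classes of graphs for which the profile likelihood of a total effect can be approximated efficiently.

\begin{thebibliography}{99}

\bibitem{BHR07} M.-L.~G. Buot, S.~Ho\c{s}ten and D.~St.~P. Richards (2007). Counting and locating the solutions of polynomial systems of maximum likelihood equations, II: The Behrens--Fisher problem. \emph{Statistica Sinica} 17, 1343--1354.

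\bibitem{CHKS06} F.~Catanese, S.~Ho\c{s}ten, A.~Khetan and B.~Sturmfels (2006). The maximum likelihood degree. \emph{American Journal of Mathematics} 128, 671--697.

\bibitem{CDW19} W.~Chen, M.~Drton and Y.~S. Wang (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika} 106, 973--980.

\bibitem{DHOST16} J.~Draisma, E.~Horobe\c{t}, G.~Ottaviani, B.~Sturmfels and R.~R. Thomas (2016). The Euclidean distance degree of an algebraic variety. \emph{Foundations of Computational Mathematics} 16, 99--149.

\bibitem{DR04} M.~Drton and T.~S. Richardson (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} 91, 383--392.

\bibitem{EB26} C.~Edgar and H.~Battey (2026). On inferential equivalence classes of causal models. arXiv:2608.08327.

\bibitem{KS04} M.~Koivisto and K.~Sood (2004). Exact Bayesian structure discovery in Bayesian networks. \emph{Journal of Machine Learning Research} 5, 549--573.

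\bibitem{LNQY09} C.~Ling, J.~Nie, L.~Qi and Y.~Ye (2009). Biquadratic optimization over unit spheres and semidefinite programming relaxations. \emph{SIAM Journal on Optimization} 20, 1286--1310.

\bibitem{MS83} J.~J. Mor\'e and D.~C. Sorensen (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing} 4, 553--572.

\bibitem{MS65} T.~S. Motzkin and E.~G. Straus (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics} 17, 533--540.

\bibitem{PB14} J.~Peters and P.~B\"uhlmann (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika} 101, 219--228.

\bibitem{SM06} T.~Silander and P.~Myllym\"aki (2006). A simple approach for finding the globally optimal Bayesian network structure. \emph{Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}, 445--452.

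\bibitem{SD23} D.~Strieder and M.~Drton (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. \emph{Journal of Causal Inference} 11. arXiv:2309.04298.

\bibitem{SD24} D.~Strieder and M.~Drton (2024). Dual likelihood for causal inference under structure uncertainty. arXiv:2402.08328.

\bibitem{SFHD21} D.~Strieder, T.~Freidling, S.~Haffner and M.~Drton (2021). Confidence in causal discovery with linear causal models. \emph{Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence}. arXiv:2106.05694.

\bibitem{WKD} Y.~S. Wang, M.~Kolar and M.~Drton (2023). Confidence sets for causal orderings. arXiv:2305.14506.

\bibitem{Zhao26} R.~Zhao (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.

\bibitem{ZUR17} P.~Zwiernik, C.~Uhler and D.~Richards (2017). Maximum likelihood estimation for linear Gaussian covariance models. \emph{Journal of the Royal Statistical Society, Series B} 79, 1269--1292.

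\end{thebibliography}

\end{document}
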